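# Convergence of Matrix Splitting Methods for Symmetric Affine Second-Order Cone Complementarity Problems without Strict Copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric affine second-order cone complementarity problem (SOCCP) is the stationarity system of a quadratic function $\theta$ on a product of second-order cones. When its matrix is strictly copositive, a regular splitting with solvable subproblems is known to generate bounded iterates whose accumulation points are solutions. We study the same splittings without assuming strict copositivity or positive semidefiniteness. For a single cone, we prove that the iterates converge from every initial point if and only if $\theta$ attains its minimum on the cone. For a product of cones, we prove convergence when $\theta$ is bounded below on the product and is not identically zero on any of its rays that has a nonzero boundary component in a nonpolyhedral factor. If at most one factor is nonpolyhedral, every convergent sequence of iterates has error $O(k^{-1/2})$, and this order is attained on each single cone of dimension at least three. Examples show that neither the minimum criterion nor the rate extends to arbitrary products.

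**Keywords:** Second-order cone complementarity problem; Matrix splitting method; Łojasiewicz inequality; Rate of convergence

## 1 Introduction

Write $\mathcal K^l=\{(x_1,x_2)\in\Re\times\Re^{l-1}\mid x_1\ge\|x_2\|\}$ for the second-order cone in $\Re^l$, and let

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\Re^n .$$

The factor $\mathcal K^{n_i}$ is polyhedral exactly when $n_i\le2$. Given a symmetric matrix $M$ and a vector $q$, the symmetric affine SOCCP asks for a point $z$ with

$$z\in\mathcal K,\qquad Mz+q\in\mathcal K,\qquad z^T(Mz+q)=0. \tag{1.1}$$

Its solutions are the stationary points on $\mathcal K$ of

$$\theta(z)=\tfrac12z^TMz+q^Tz .$$

Hayashi, Yamaguchi, Yamashita and Fukushima [10] introduced a matrix splitting method for (1.1). Their main result [10, Theorem 2.2] assumes that $M$ is *strictly $\mathcal K$-copositive*, that is, $z^TMz>0$ on $\mathcal K\setminus\{0\}$. It states that every regular splitting with solvable subproblems generates a bounded sequence whose accumulation points solve (1.1). They raised the question of convergence under weaker conditions.

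For polyhedral cones, Luo and Tseng [13] proved linear convergence whenever $\theta$ is bounded below on $\mathcal K$; see also Iusem [11]. For the second-order cone problem, Zhang and Yang [15] proved linear convergence when $M$ is positive definite. The theory of Attouch, Bolte and Svaiter [2] shows that the whole sequence converges once it has an accumulation point. This strengthens the conclusion of [10], but it does not show that an accumulation point exists when the level sets of $\theta$ are unbounded.

We prove the following results for every regular splitting with solvable subproblems. The matrix $M$ may be indefinite.

1. If $m=1$, the method converges from every initial point if and only if $\theta$ attains its minimum on $\mathcal K$ (Corollary 2.1).
2. For any $m$, the method converges if $\theta$ is bounded below on $\mathcal K$ and no $d\in\mathcal K$ with $d^TMd=q^Td=0$ has a nonzero boundary component in a nonpolyhedral factor (Theorem 2.1). This contains [10, Theorem 2.2], and also the convergence assertion of [11, 13] for the orthant.
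3. If at most one factor is nonpolyhedral, every convergent sequence of iterates satisfies $\|z^k-z^*\|=O(k^{-1/2})$ (Theorem 3.1).

The first two results rest on a gradient inequality with weight $1+\|z\|$. Inequalities of this form were studied for smooth semialgebraic functions by D'Acunto and Grandjean [7]. The work here is to show that the exponent is smaller than one. The condition on $d$ is related to the retractive directions that Bertsekas and Tseng [4] use in existence theorems. Our single-cone argument uses hidden convexity of the kind familiar from the S-lemma [14]. The passage from a gradient inequality to finite length and rates follows [1, 2].

The third result rests on a Łojasiewicz inequality with exponent $3/4$. General effective exponents deteriorate exponentially with the dimension; see [3] and its references. The exponent $3/4$ is known for quadratic and piecewise linear-quadratic functions on a sphere [6, 9] and at global solutions of the trust region subproblem [12]. Exponents at global minimizers on a quadric are studied in [16]. Our inequality holds at every solution of (1.1), including nonminimizers and the vertex, and it allows additional polyhedral factors.

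Section 2 proves the convergence theorem and Section 3 proves the rate. Section 4 shows in what sense both are sharp, and Section 5 contains final remarks.

## 2 Matrix splitting method and its convergence

Let $M=B+C$, where $B$ and $C$ may be nonsymmetric. We recall the method and the terminology of [10].

**Algorithm 2.1** *Choose $z^0\in\mathcal K$. For $k=0,1,\dots$, let $z^{k+1}$ be any point such that*

$$z^{k+1}\in\mathcal K,\qquad w^{k+1}:=Bz^{k+1}+Cz^k+q\in\mathcal K,\qquad (z^{k+1})^Tw^{k+1}=0 .$$

We call such a sequence $\{z^k\}$ a *run*. A sequence that is stopped because $z^{k+1}=z^k$ is continued as a constant.

**Definition 2.1** *The pair $(B,C)$ is a $\mathcal K$-Q-splitting if (1.1), with $B$ in place of $M$, is solvable for every $q$. It is regular if $B-C$ is positive definite.*

Put

$$\mathcal C=\{(z,w)\in\mathcal K\times\mathcal K\mid z^Tw=0\},\qquad v=v(z,w)=Mz+q-w .$$

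Along a run we write $v^k=v(z^k,w^k)$ and $\Delta_k=z^{k+1}-z^k$. Complementarity in $\mathcal C$ holds block by block. If two nonzero vectors of $\mathcal K^l$ are orthogonal, then both lie on the boundary, and each is a positive multiple of the image of the other under $J=\operatorname{diag}(1,-1,\dots,-1)$.

The first lemma restates [10, Lemma 2.1 and Theorem 2.1].

**Lemma 2.1** *Let $(B,C)$ be a regular $\mathcal K$-Q-splitting, and let $2a>0$ be the least eigenvalue of the symmetric part of $B-C$. Every run satisfies*

$$\theta(z^k)-\theta(z^{k+1})\ge a\|\Delta_k\|^2,\qquad v^{k+1}=C\Delta_k, \tag{2.1}$$

*and its accumulation points solve (1.1).*

**Proof.** The formula for $v^{k+1}$ follows from the definitions. Expanding $\theta$ at $z^{k+1}$ gives

$$\theta(z^k)-\theta(z^{k+1})=(w^{k+1})^Tz^k+\tfrac12\Delta_k^T(B-C)\Delta_k,$$

and the first term on the right is nonnegative. If the run has an accumulation point, then $\theta(z^k)$ converges, so $v^k\to0$. The last assertion follows because $\mathcal C$ is closed. ∎

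We use the following standard facts about semialgebraic sets [5, 8].

- Projections and parametric infima preserve semialgebraicity. A semialgebraic subset of $\Re$ is a finite union of points and intervals.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- For small $\tau>0$, a semialgebraic function of $\tau$ is a convergent Puiseux series with finitely many negative powers. The series may be differentiated termwise.
- If $x$ lies in the closure of a semialgebraic set $S$, there is an analytic arc $x(t)$ with $x(0)=x$ and $x(t)\in S$ for small $t>0$ (curve selection).

Along a differentiable arc $(z(\tau),w(\tau))$ in $\mathcal C$, the nonnegative function $\tau'\mapsto w(\tau)^Tz(\tau')$ vanishes at $\tau'=\tau$. Hence $w^T\dot z=0$ and

$$\frac{d}{d\tau}\theta(z(\tau))=v^T\dot z . \tag{2.2}$$

**Lemma 2.2** *The function $\theta$ takes only finitely many values on the solution set of (1.1).*

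**Proof.** Otherwise these values contain an interval $(c,c+\varepsilon)$. Select solutions $z(\tau)$ semialgebraically with $\theta(z(\tau))=c+\tau$, and put $w=Mz+q$. Then (2.2) reads $1=0$. ∎

We next describe the directions along which a run could escape to infinity.

**Definition 2.2** *A vector $d\in\mathcal K\setminus\{0\}$ is a flat direction if $d^TMd=q^Td=0$. It is curved if $d_i\in\operatorname{bd}\mathcal K^{n_i}\setminus\{0\}$ for some $i$ with $n_i\ge3$.*

The following inequality involves no bound on $\|z\|$.

**Proposition 2.1** *Let $\theta$ be bounded below on $\mathcal K$, and let $c\in\Re$. Suppose that either*

(i) *no flat direction is curved, or*

(ii) *$m=1$ and $\theta(\bar z)\le c$ for some $\bar z\in\mathcal K$.*

*Then there are $\alpha\in(0,1)$ and $\eta>0$ such that*

$$(\theta(z)-c)^{1-\alpha}\le(1+\|z\|)\,\|v(z,w)\| \tag{2.3}$$

*for all $(z,w)\in\mathcal C$ with $c<\theta(z)<c+\eta$.*

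**Proof.** We assume that the conclusion fails and derive a contradiction.

*Step 1: an arc going to infinity.* The semialgebraic function

$$\varphi(\tau)=\inf\{(1+\|z\|)\|v\|\mid (z,w)\in\mathcal C,\ \theta(z)=c+\tau\}$$

is finite for all small $\tau>0$, since otherwise (2.3) would be vacuous for small $\eta$. If its leading Puiseux exponent were smaller than one, (2.3) would hold. Thus $\varphi(\tau)=O(\tau)$. Selecting a point within $\tau$ of the infimum, we obtain a semialgebraic arc $(z(\tau),w(\tau))$ in $\mathcal C$ with

$$\theta(z)=c+\tau,\qquad (1+\|z\|)\|v\|=O(\tau). \tag{2.4}$$

By (2.2), $\tau=v^T(\tau\dot z)$. If $z(\tau)$ were bounded as $\tau\downarrow0$, then $\tau\dot z\to0$, which would give $\tau=o(\tau)$. Hence there are $\nu>0$ and $d\in\mathcal K\setminus\{0\}$ such that

$$z=\tau^{-\nu}(d+o(1)),\qquad \tau\dot z=-\nu\tau^{-\nu}(d+o(1)).$$

With (2.4), this gives $\tau=-\nu\tau^{-\nu}v^Td+o(\tau)$. Therefore

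$$v^Td<0\quad\text{for all small }\tau>0. \tag{2.5}$$

*Step 2: $d$ is flat and curved.* Since $\theta$ is bounded below, $y^TMy\ge0$ on $\mathcal K$. Dividing $\theta(z)=c+\tau$ by $\|z\|^2$ gives $d^TMd=0$. The inequality $q^Tz\le\theta(z)$ gives $q^Td\le0$, and boundedness below on the ray of $d$ gives $q^Td\ge0$. So $d$ is flat.

Moreover $d$ minimizes $y^TMy$ on $\mathcal K$, so $Md\in\mathcal K$. By (2.5),

$$w^Td=z^TMd-v^Td>0. \tag{2.6}$$

If $d_i\in\operatorname{int}\mathcal K^{n_i}$, then $z_i$ is interior for small $\tau$, and $w_i=0$. If $n_i\le2$, then $\mathcal K^{n_i}$ is an orthant in suitable orthonormal coordinates. Each coordinate that is positive in $d_i$ is then positive in $z_i$, so $w_i^Td_i=0$. Thus (2.6) forces $d$ to be curved. This is a contradiction in case (i).

*Step 3: a single cone.* Assume (ii), and put $\sigma(y)=y^TJy$. By (2.6), $w\ne0$. Hence $\sigma(z)=0$ and $w=2\lambda Jz$ with $\lambda=\lambda(\tau)>0$. Also $\sigma(d)=0$, and $Md=2\gamma Jd$ for some $\gamma\ge0$. The quadratic function

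$$\psi=\theta-\gamma\sigma$$

therefore satisfies $\psi(y+td)=\psi(y)$ for all $y$ and $t$.

We claim that $\psi$ is convex. Let $d^TJy>0$. Since $\sigma(y+td)=\sigma(y)+2t\,d^TJy$, there is a $t$ with $\sigma(y+td)=0$. The point $y+td$ lies in $\mathcal K\cup(-\mathcal K)$. Its inner product with $Jd\in\mathcal K$ is positive, so it lies in $\mathcal K$. Consequently

$$\psi(y)=\theta(y+td)\ge\inf_{\mathcal K}\theta .$$

Thus the quadratic part of $\psi$ is nonnegative on an open half-space. Being even and continuous, it is nonnegative everywhere, which proves the claim.

Now $\nabla\psi(z)=v+\tilde w$ with $\tilde w=2(\lambda-\gamma)Jz$. From $\nabla\psi(z)^Td=0$, (2.5) and $d^TJz\ge0$, we obtain $\lambda>\gamma$. Hence $\tilde w\in\mathcal K$ and $\tilde w^Tz=0$.

Take $y=\bar z+\tau^{-\nu}d\in\mathcal K$. Then $\psi(y)=\psi(\bar z)\le\theta(\bar z)\le c$, while $\psi(z)=c+\tau$. Also $\|z-y\|=o(\|z\|)$. Convexity and (2.4) give

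$$\tau\le\psi(z)-\psi(y)\le(v+\tilde w)^T(z-y)\le v^T(z-y)=o(\tau),$$

a contradiction. ∎

We can now prove the main theorem.

**Theorem 2.1** *Let $M$ be symmetric, let $(B,C)$ be a regular $\mathcal K$-Q-splitting, and let $\theta$ be bounded below on $\mathcal K$.*

(a) *If no flat direction is curved, then every run satisfies $\sum_k\|z^{k+1}-z^k\|<\infty$ and converges to a solution of (1.1).*

(b) *If $m=1$, the same conclusion holds for every run, unless $\theta(z^k)\to\inf_{\mathcal K}\theta$ and this infimum is not attained. In that case $\|z^k\|\to\infty$.*

**Proof.** Let $c=\lim\theta(z^k)$ and $f_k=\theta(z^k)-c$. In the exceptional case of (b), an accumulation point would attain the infimum, so $\|z^k\|\to\infty$. In all other cases Proposition 2.1 applies to $c$.

If some $f_k$ is zero, the run is eventually constant by (2.1). Assume that $f_k>0$ for all $k$. For large $k$, concavity of $t^\alpha$, (2.1) and (2.3) give

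$$\|\Delta_k\|^2\le\frac{f_k^{1-\alpha}}{a\alpha}(f_k^\alpha-f_{k+1}^\alpha)\le b\,(1+\|z^k\|)\,\|\Delta_{k-1}\|\,(f_k^\alpha-f_{k+1}^\alpha),$$

where $b=\|C\|/(a\alpha)$. By the arithmetic–geometric mean inequality,

$$2\|\Delta_k\|\le\|\Delta_{k-1}\|+b(1+\|z^k\|)(f_k^\alpha-f_{k+1}^\alpha).$$

Summation yields

$$\sum_{j=k}^l\|\Delta_j\|\le\|\Delta_{k-1}\|+bR_{k,l}f_k^\alpha,\qquad R_{k,l}:=\max_{k\le j\le l}(1+\|z^j\|). \tag{2.7}$$

Fix $k$ so large that also $bf_k^\alpha\le\frac12$. Then

$$R_{k,l}\le1+\|z^k\|+\|\Delta_{k-1}\|+\tfrac12R_{k,l},$$

so $R_{k,l}$ is bounded independently of $l$. By (2.7) the run has finite length, and by Lemma 2.1 its limit solves (1.1). ∎

**Corollary 2.1** *Let $(B,C)$ be a regular $\mathcal K$-Q-splitting of the symmetric matrix $M$. Suppose that $m=1$ or that no flat direction is curved. Then all runs converge if and only if $\theta$ attains its minimum on $\mathcal K$.*

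**Proof.** Sufficiency follows from Theorem 2.1. Conversely, if all runs converge, then for each $z^0\in\mathcal K$ there is a solution $z^*$ with $\theta(z^*)\le\theta(z^0)$. The least of the finitely many values in Lemma 2.2 is therefore the minimum of $\theta$ on $\mathcal K$. ∎

If $M$ is strictly $\mathcal K$-copositive, then $\theta$ is bounded below on $\mathcal K$ and there are no flat directions. If $\mathcal K$ is polyhedral, there are no curved directions. Theorem 2.1(a) covers both situations. For an instance of (b), take $\mathcal K=\mathcal K^3$ and

$$\theta(z)=3z^TJz+z_3^2+(z_1-z_2-1)^2-1 .$$

Here $M$ is indefinite and $(1,1,0)$ is a curved flat direction. The minimum is attained at $(\frac12,-\frac12,0)$, so all runs converge.

## 3 Rate of convergence

Throughout this section we impose the following condition.

**Assumption A** *At most one factor of $\mathcal K$ is nonpolyhedral; say $n_i\le2$ for $i\ge2$.*

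Fix a solution $z^*$ of (1.1), and put $w^*=Mz^*+q$ and $P^*=(z^*,w^*)$. For pairs $P=(z,w)$ and $\tilde P=(\tilde z,\tilde w)$, write

$$f=\theta(z)-\theta(z^*),\qquad [P,\tilde P]=\tilde w^Tz-w^T\tilde z .$$

Let $L$ be the affine space $\{(z,w)\mid w=Mz+q\}$. We estimate $f$ by projecting $P$ onto suitable affine subspaces of $L$.

**Lemma 3.1** *Let $T\subset\Re^{2n}$ be a linear subspace that contains $P^*$ and on which $[\cdot,\cdot]$ vanishes. For $P\in\mathcal C$, let $\bar P=(\bar z,\bar w)$ be its orthogonal projection onto $L\cap T$. Then, with a constant $\kappa_T$ independent of $P$,*

$$2f=v^T(z-\bar z)+[P,\bar P],\qquad \|P-\bar P\|\le\kappa_T\big(\|v\|+\operatorname{dist}(P,T)\big). \tag{3.1}$$

**Proof.** Put $\Theta(P)=\theta(z)-\frac12w^Tz$. For arbitrary $P$ and any $\bar P\in L$, the identity $2(\theta(z)-\theta(\bar z))=(v+w+\bar w)^T(z-\bar z)$ gives

$$2(\Theta(P)-\Theta(\bar P))=v^T(z-\bar z)+[P,\bar P].$$

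Applied to $P^*$ and $\bar P\in L\cap T$, this shows that $\Theta(\bar P)=\theta(z^*)$. Applied to $P\in\mathcal C$, it gives the equality in (3.1).

The residual $v$ and the component of $P$ orthogonal to $T$ are linear functions of $P-P^*$. Their common kernel is $(L\cap T)-P^*$, and the inequality follows. ∎

**Proposition 3.1** *Under Assumption A, there is a constant $\kappa$ such that*

$$|\theta(z)-\theta(z^*)|\le\kappa\|Mz+q-w\|^{4/3}$$

*for all $(z,w)\in\mathcal C$ near $P^*$.*

**Proof.** Write $z=(z_1,z')$ and $w=(w_1,w')$, where the primes denote the blocks $2,\dots,m$. These blocks form a polyhedral cone. Hence $(z',w')\in Z\times Z^\perp$, where $Z$ is the span of one of its finitely many faces. It suffices to treat one such $Z$.

If $z_1=0$ or $w_1=0$, then $P$ lies in one of two fixed subspaces of the form $T=Z_0\times Z_0^\perp$. If $P^*\notin T$, this does not occur near $P^*$. If $P^*\in T$, Lemma 3.1 gives $|f|\le\kappa_T\|v\|^2$. It remains to consider

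$$z_1=ry,\qquad w_1=\mu Jy,\qquad y=(1,u),\quad\|u\|=1,\quad r,\mu\ge0 .$$

Suppose that the assertion fails for such pairs. Apply curve selection, in the variables $(r,\mu,u,z',w',\eta)$, to the set of these pairs in $\mathcal C$ with $\|v\|^4<\eta|f|^3$. As $u$ ranges over a compact set, we obtain an analytic arc with $P(0)=P^*$, with $f\ne0$ for $t>0$, and with

$$\|v\|^{4/3}=o(|f|)\qquad(t\downarrow0).$$

By (2.2), $v\not\equiv0$. We write $\lesssim$ for inequality up to a constant as $t\downarrow0$, and reach a contradiction by proving $|f|\lesssim\|v\|^{4/3}$. All quantities compared below vanish identically or are asymptotic to a multiple of a power of $t$. We also use that $t\|\dot x\|\lesssim\|x\|$ for every analytic vector function $x(t)$.

Let $\rho=(r^2+\mu^2)^{1/2}$. The case $\rho\equiv0$ was treated above. Otherwise let $(c_1,c_2)=\lim_{t\downarrow0}(r,\mu)/\rho$, and put

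$$\rho_1=c_1r+c_2\mu,\qquad\rho_2=c_1\mu-c_2r,\qquad\delta=\|u-u(0)\| .$$

Then $\rho_1/\rho\to1$, $\rho_2=o(\rho)$ and $\delta\to0$. Moreover $(r(0),\mu(0))=\rho(0)(c_1,c_2)$.

*First projection.* Let $T_1$ consist of the pairs whose first block is $(c_1x,c_2Jx)$ for some $x\in\Re^{n_1}$ and whose remaining blocks lie in $Z\times Z^\perp$. This subspace satisfies the hypotheses of Lemma 3.1, and $\operatorname{dist}(P,T_1)\lesssim|\rho_2|$.

Let $\bar x$ be the parameter of the projection $\bar P$. Since $y^TJy=0$,

$$[P,\bar P]=-\rho_2\,y^TJ(\bar x-\rho_1y),\qquad \bar x-\rho_1y=c_1(\bar z_1-z_1)+c_2J(\bar w_1-w_1).$$

Hence (3.1) gives

$$|f|\lesssim(\|v\|+|\rho_2|)^2. \tag{3.2}$$

*Second projection.* Let $T_2$ consist of the pairs $\tilde P$ whose first block is $(\tilde ry(0),\tilde\mu Jy(0))$ with $\tilde r,\tilde\mu\in\Re$ and whose remaining blocks lie in $Z\times Z^\perp$. Again Lemma 3.1 applies. Since $y^TJy(0)=\delta^2/2$,

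$$[P,\tilde P]=\tfrac12(\tilde\mu r-\mu\tilde r)\delta^2\qquad(\tilde P\in T_2).$$

From now on $\bar P(t)$ denotes the projection onto $L\cap T_2$, with parameters $\bar r,\bar\mu$. It is analytic in $t$. With $X=\|P-\bar P\|$, we have

$$2f=v^T(z-\bar z)+\tfrac12(\bar\mu r-\mu\bar r)\delta^2,\qquad X\lesssim\|v\|+\rho\delta. \tag{3.3}$$

Let $N=(L\cap T_2)-P^*$. Every $\tilde P\in N$ satisfies $\tilde w=M\tilde z$. As $v=M(z-z^*)-(w-w^*)$, symmetry of $M$ gives

$$v^T\tilde z=[P-P^*,\tilde P]=\tfrac12(\tilde\mu r-\mu\tilde r)\delta^2\qquad(\tilde P\in N). \tag{3.4}$$

*Case 1: some $\tilde P\in N$ has $c_1\tilde\mu\ne c_2\tilde r$.* Then (3.4) gives $\rho\delta^2\lesssim\|v\|$, and hence $\rho\delta\lesssim\|v\|^{1/2}$. Since $|\bar\mu r-\mu\bar r|\lesssim\rho X$, (3.3) yields

$$|f|\lesssim\|v\|X\lesssim\|v\|^{3/2}.$$

*Case 2: every $\tilde P\in N$ has $c_1\tilde\mu=c_2\tilde r$.* Then $(\bar r,\bar\mu)=\bar\rho\,(c_1,c_2)$, where $\bar\rho$ is analytic and $|\bar\rho-\rho_1|\lesssim X$. If $\rho\lesssim\|v\|$, then (3.2) suffices. We may therefore assume that $\|v\|=o(\rho)$. Then $X=o(\rho)$ and $\bar\rho/\rho\to1$.

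Put $g=\frac12\bar\rho\rho_2\delta^2$. We have

$$2f=-g+O(\|v\|X),\qquad t\dot f=-\frac{t\dot{\bar\rho}}{\bar\rho}\,g+O(\|v\|X). \tag{3.5}$$

The first relation is (3.3). For the second, write (2.2) as $\dot f=v^T(\dot z-\dot{\bar z})+v^T\dot{\bar z}$, and apply (3.4) to $\dot{\bar P}\in N$.

Suppose that $g\not\equiv0$ and $\|v\|X=o(|g|)$. Comparing leading terms in (3.5) shows that the order of $g$ at $t=0$ is twice the order of $\bar\rho$. This is impossible, because $g=o(\bar\rho^2)$. Thus $|g|\lesssim\|v\|X$, and

$$|f|+\rho|\rho_2|\delta^2\lesssim\|v\|(\|v\|+\rho\delta). \tag{3.6}$$

If $\rho\delta\lesssim\|v\|^{1/3}$, then (3.6) gives $|f|\lesssim\|v\|^{4/3}$. Otherwise $\|v\|^{1/3}\lesssim\rho\delta\lesssim\delta$, and (3.6) gives

$$|\rho_2|\lesssim\|v\|/\delta\lesssim\|v\|^{2/3}.$$

Now (3.2) gives $|f|\lesssim\|v\|^{4/3}$. ∎

**Theorem 3.1** *Let Assumption A hold, and let $(B,C)$ be a regular $\mathcal K$-Q-splitting of the symmetric matrix $M$. Every run that converges to a point $z^*$ satisfies*

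$$\|z^k-z^*\|=O(k^{-1/2}),\qquad\theta(z^k)-\theta(z^*)=O(k^{-2}),$$

*with constants that may depend on the data and on the run.*

**Proof.** We may assume that $f_k=\theta(z^k)-\theta(z^*)>0$ for all $k$. Since $(z^k,w^k)\to P^*$, Proposition 3.1 and (2.1) give constants $b_1,b_2>0$ such that, for large $k$,

$$f_k^{3/4}\le b_1\|\Delta_{k-1}\|,\qquad f_k^{3/2}\le b_2(f_{k-1}-f_k).$$

If $f_k\ge f_{k-1}/2$, then

$$f_k^{-1/2}-f_{k-1}^{-1/2}\ge\tfrac12f_{k-1}^{-3/2}(f_{k-1}-f_k)\ge2^{-5/2}/b_2 .$$

Otherwise this difference is at least $(\sqrt2-1)f_0^{-1/2}$. Hence $f_k=O(k^{-2})$. The summation leading to (2.7), now with $\alpha=1/4$, gives

$$\|z^k-z^*\|\le\|\Delta_{k-1}\|+O(f_k^{1/4})=O(k^{-1/2}).\qquad ∎$$

## 4 Sharpness of the results

Fix a unit vector $u\in\Re^{l-1}$. For $(x_1,x_2)\in\Re\times\Re^{l-1}$, put $h=x_1-u^Tx_2$ and $s=x_1+u^Tx_2$, and let $\xi\in\Re^{l-2}$ be the component of $x_2$ orthogonal to $u$. In these *rotated coordinates*,

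$$\mathcal K^l=\{(h,s,\xi)\mid h,s\ge0,\ hs\ge\|\xi\|^2\}.$$

Every symmetric $M$ has regular $\mathcal K$-Q-splittings. For $B=\beta I$ with $\beta$ large, the subproblem is a projection onto $\mathcal K$, and the constant $a$ in (2.1) tends to infinity with $\beta$.

We first show that, for $m\ge2$, each curved direction can cause divergence even when the minimum is attained.

**Theorem 4.1** *Let $m\ge2$, and let $d\in\mathcal K$ be curved. There are a symmetric $M$, a vector $q$ and a regular $\mathcal K$-Q-splitting such that $\theta$ attains its minimum on $\mathcal K$, the flat directions are exactly the positive multiples of $d$, and some run satisfies $\|z^k\|\to\infty$.*

**Proof.** After renumbering the blocks and scaling $d$, we may assume that $n_1\ge3$ and that $d_1$ has rotated coordinates $(h,s,\xi)=(0,1,0)$. Let $\zeta$ be the first entry of $\xi$. Let $x$ be a positive multiple of the first entry of the block $z_2$, scaled so that $\chi:=x(d)\in\{0,1\}$. Put

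$$\hat x=x-\chi s,\qquad \pi(z)=(h,\hat x,\zeta).$$

Then $\pi(d)=0$.

Let $e^1$ and $e^3$ be the vectors of the first block with $h=1$ and $\zeta=1$, respectively, and all other rotated coordinates zero. Let $e^2\in\mathcal K$ be supported in the second block, with $x(e^2)=1$. Put $W=\operatorname{span}\{d,e^1,e^2,e^3\}$, and define $\theta=F-F(0)$ by

$$F(z)=(h+\hat x-1)^2+(\zeta+2h-2)^2+9hx+\operatorname{dist}(z,W)^2 .$$

We have $F\ge0$ on $\mathcal K$ and $F(e^1)=0$, so the minimum is attained.

The direction $d$ is flat. Conversely, a flat direction lies in $W$ and satisfies $h+\hat x=\zeta+2h=hx=0$. If $h>0$, these equations give $x=0$, $\chi=1$, $s=h$ and $\zeta=-2h$, contrary to $hs\ge\zeta^2$. So $\pi$ vanishes on this direction, which is therefore a multiple of $d$.

Since $hx=h\hat x+\chi hs$, we have $F(z)\ge G(\pi(z))$ on $\mathcal K$, where

$$G(h,\hat x,\zeta)=(h+\hat x-1)^2+(\zeta+2h-2)^2+9h\hat x+9\chi\zeta^2 .$$

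Let $\bar\zeta=2/(1+9\chi)$ and $\bar p=(0,1,\bar\zeta)$. On the plane $h=0$, the function $G$ is strongly convex with minimizer $\bar p$. Also $\partial G/\partial h=1+4\bar\zeta>0$ at $\bar p$. Hence $\bar p$ is the unique minimizer of $G$ on $\{h\ge0,\ \|p-\bar p\|\le2\varepsilon\}$ for some $\varepsilon>0$. Note that $\bar p\notin\pi(\mathcal K)$, because $\bar\zeta\ne0$.

By compactness and Lemma 2.2, we can choose $\eta>0$ with two properties:

- $G>G(\bar p)+\eta$ on the shell $\{h\ge0,\ \varepsilon\le\|p-\bar p\|\le2\varepsilon\}$;
- no solution of (1.1) has its $F$-value in $(G(\bar p),G(\bar p)+\eta]$.

For small $t>0$, the point

$$z^0=t^{-1}\bar\zeta^2d+te^1+e^2+\bar\zeta e^3\in\mathcal K$$

satisfies $\|\pi(z^0)-\bar p\|<\varepsilon$ and $F(z^0)=G(\pi(z^0))<G(\bar p)+\eta$.

Take $B=\beta I$. Since $\|\Delta_k\|^2\le F(z^0)/a$, a large $\beta$ ensures $\|\pi(\Delta_k)\|<\varepsilon$ for all $k$. The points $\pi(z^k)$ can then neither enter the shell nor jump over it. An accumulation point of the run would be a solution with $F$-value in $(G(\bar p),G(\bar p)+\eta]$. Hence $\|z^k\|\to\infty$. ∎

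By Corollary 2.1 and Theorem 4.1, attainment of the minimum characterizes convergence for all data and all regular $\mathcal K$-Q-splittings exactly when $\mathcal K$ is polyhedral or is a single second-order cone.

We turn to the rate. The next lemma produces slow runs for every splitting under consideration.

**Lemma 4.1** *Let $z^*$ minimize $\theta$ on $\mathcal K$, and let all blocks of $z^*$ and of $w^*=Mz^*+q$ be nonzero. Suppose that the manifold $\mathcal M=\prod_i\operatorname{bd}\mathcal K^{n_i}$ has smooth local coordinates $(t,e)$ centered at $z^*$, with $\dim t\ge1$, in which $\phi=\theta-\theta(z^*)$ satisfies*

$$\phi(t,e)\ge c(\|t\|^p+\|e\|^2),\qquad\phi(t,0)\le c^{-1}\|t\|^p \tag{4.1}$$

*for some $c>0$ and $p>2$. Then every regular $\mathcal K$-Q-splitting has a run converging to $z^*$ such that, for some $c'>0$ and all large $k$,*

$$\|z^k-z^*\|\ge c'k^{-1/(p-2)},\qquad\theta(z^k)-\theta(z^*)\ge c'k^{-p/(p-2)} .$$

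**Proof.** If $(z,w)\in\mathcal C$ is near $(z^*,w^*)$, then all blocks of $w$ are nonzero, so $z\in\mathcal M$. By (4.1), $z^*$ is therefore an isolated minimizer on $\mathcal K$.

Fix a small $\varepsilon>0$. Start a run at the point with coordinates $(t_0,0)$, where $t_0\ne0$ is sufficiently small, and put $f_k=\theta(z^k)-\theta(z^*)$. Since $f_k\le f_0$ and $\|\Delta_k\|^2\le f_0/a$, the run cannot enter or cross the shell $\varepsilon\le\|z-z^*\|\le2\varepsilon$. By Lemmas 2.1 and 2.2, its accumulation points are minimizers when $f_0$ is small. So $z^k\to z^*$.

For $k\ge1$, the vector $w^k$ is close to $w^*$, so $z^k\in\mathcal M$. Denote its coordinates by $(t_k,e_k)$. The constants below do not depend on $\varepsilon$.

By (4.1), the Hessian of $\phi$ with respect to $e$ is positive definite near the origin. Thus $\phi(t,e)\le\phi(t,0)+O(\|\nabla_e\phi\|^2)$. Since $w^k$ is normal to $\mathcal M$ at $z^k$, we have $\|\nabla\phi(t_k,e_k)\|=O(\|v^k\|)$. Hence, for some $b>0$,

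$$f_0\le b\|t_0\|^p,\qquad f_k\le b\|t_k\|^p+b(f_{k-1}-f_k)\quad(k\ge1).$$

Call $k$ *slow* if $f_k\le2b\|t_k\|^p$. The index $0$ is slow. At an index that is not slow, $f_k\le\frac{2b}{1+2b}f_{k-1}$.

Given $l$, let $k\le l$ be the last slow index. Summing a geometric series gives

$$\|t_l-t_k\|=O\Big(\sum_{j=k}^{l-1}f_j^{1/2}\Big)=O(\|t_k\|^{p/2}).$$

Since $p>2$, we get $\|t_l\|\ge\|t_k\|/2$ when $\varepsilon$ is small. Consequently

$$f_l\le2^{p+1}b\|t_l\|^p\quad\text{for all }l. \tag{4.2}$$

With (2.1), this also gives $\|t_{l+1}\|\ge\|t_l\|/2>0$ for all $l$.

Now let $l$ be large, and let $k<l$ be the last index with $\|t_k\|>2\|t_l\|$. Then $\|t_k\|\le4\|t_l\|$. By the Cauchy–Schwarz inequality, (2.1) and (4.2),

$$\|t_l\|\le\|t_k-t_l\|=O\big((lf_k)^{1/2}\big)=O\big(l^{1/2}\|t_l\|^{p/2}\big).$$

So $\|t_l\|$ is at least a positive multiple of $l^{-1/(p-2)}$. Both assertions follow, the second by (4.1). ∎

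**Theorem 4.2** *In each of the following cases there are a strictly $\mathcal K$-copositive symmetric matrix $M$ and a vector $q$ such that every regular $\mathcal K$-Q-splitting has a run $z^k\to z^*$ satisfying the stated bounds for some $c>0$ and all large $k$.*

(a) *$\mathcal K=\mathcal K^n$ with $n\ge3$: $\ \|z^k-z^*\|\ge ck^{-1/2}$ and $\theta(z^k)-\theta(z^*)\ge ck^{-2}$.*

(b) *$\mathcal K=\mathcal K^3\times\mathcal K^{2N+2}$ with $N\ge1$: $\ \|z^k-z^*\|\ge ck^{-1/(4N+2)}$.*

**Proof.** (a) In rotated coordinates, let

$$\theta+1=(hs-\|\xi\|^2)+s^2+(h-1)^2 .$$

The quadratic part is at least $h^2+s^2$ on $\mathcal K$, so $M$ is strictly $\mathcal K$-copositive. The point $z^*$ with $(h,s,\xi)=(1,0,0)$ is a minimizer, and $\partial\theta/\partial s=1$ there. With $t=\xi$ and $e=h-1$, we have $\phi=e^2+\|t\|^4/h^2$ on the boundary. Lemma 4.1 applies with $p=4$.

(b) Use rotated coordinates $(h,s,\xi)$ in the first block and $(r,y,x_1,\dots,x_N)$ in the second, where $x_j=(u_j,u_j')\in\Re^2$. Put

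$$\sigma_1=hs-\xi^2,\qquad\sigma_2=ry-\sum_j\|x_j\|^2,\qquad g=\tfrac12(h+r),$$

and consider the quadratic form

$$\Phi=sy+\sum_{j=1}^N\big[(g-ju_j)^2+j^2(u_j')^2-2\xi u_j'\big].$$

For $z\in\mathcal K$ with $r>0$, let $\mu=s/r$ and $b_j=(jg,\xi)/(j^2+\mu)$. Substituting $sy=\mu\sigma_2+\mu\sum_j\|x_j\|^2$ and completing squares gives

$$\Phi=\mu\sigma_2+\sum_{j=1}^N\Big[(j^2+\mu)\|x_j-b_j\|^2+\frac{\sigma_1+\mu(h-r)^2/4}{j^2+\mu}\Big]. \tag{4.3}$$

By continuity, $\Phi\ge0$ on all of $\mathcal K$.

Define constants $\kappa_0,\dots,\kappa_N$ by the partial fraction expansion

$$R(\lambda):=\frac{\lambda^{N+1}}{\prod_{j=1}^N(j^2+\lambda)}=\lambda+\kappa_0+\sum_{j=1}^N\kappa_j\frac{j}{j^2+\lambda}.$$

Put $\ell=s+\kappa_0h+\sum_j\kappa_ju_j$, and let

$$\theta+1=\sigma_1+\sigma_2+\Phi+(h-1)^2+(r-h)^2+\Big(y-\sum_j u_j/j\Big)^2+\ell^2 .$$

The quadratic part is obtained by replacing $(h-1)^2$ with $h^2$, so it is nonnegative on $\mathcal K$. If it vanishes at $z\in\mathcal K$, then $h=r=0$. This gives $\xi=0$ and $x_j=0$, and then $y=s=0$. So $M$ is strictly $\mathcal K$-copositive.

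All terms vanish at the point $z^*$ given by

$$h=r=1,\qquad s=\xi=0,\qquad x_j=(1/j,0),\qquad y=\sum_jj^{-2},$$

which is therefore a minimizer. At this point $\partial\theta/\partial s\ge1$ and $\partial\theta/\partial y=1$, so both blocks of $w^*$ are nonzero.

On $\mathcal M$ near $z^*$, the equations $\sigma_1=\sigma_2=0$ determine $s$ and $y$. We may therefore use the coordinates

$$t=\xi,\qquad e=(h-1,\ r-h,\ x_1-b_1,\ \dots,\ x_N-b_N).$$

For $e=0$ we have $s=\mu=t^2$ and $u_j=j/(j^2+t^2)$. It follows that

$$y=\sum_j\frac1{j^2+t^2}=\sum_j\frac{u_j}{j},\qquad\Phi=0,\qquad\ell=R(t^2).$$

Hence $\phi(t,0)=R(t^2)^2$, which has order exactly $4N+4$ in $t$. For general $e$, (4.3) gives $\phi\ge\|e\|^2+\ell^2$, and $\ell=R(t^2)+O(\|e\|)$. Thus (4.1) holds with $p=4N+4$, and Lemma 4.1 applies. ∎

Part (a) shows that both exponents in Theorem 3.1 are best possible. Part (b) shows that, with two nonpolyhedral factors, no positive exponent is valid in all dimensions, even under the hypothesis of [10].

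## 5 Concluding Remarks

For regular $\mathcal K$-Q-splittings on a single second-order cone, strict copositivity can be replaced by attainment of the minimum of $\theta$. This condition is also necessary for convergence from all initial points. In dimension at least three, the worst-case order of the error is $k^{-1/2}$.

For products of cones, boundedness below of $\theta$ suffices when no flat direction is curved. By Theorem 4.1, the class of permitted flat directions cannot be enlarged. The condition is nevertheless not necessary for an individual problem, as $\theta=0$ shows. We have not found a necessary and sufficient condition on $(M,q)$ for nonpolyhedral products.

## References

[1] H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Mathematical Programming, 116 (2009), 5–16.

[2] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, Mathematical Programming, 137 (2013), 91–129.

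[3] S. Basu, A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.

[4] D.P. Bertsekas, P. Tseng, Set intersection theorems and existence of optimal solutions, Mathematical Programming, 110 (2007), 287–314.

[5] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[6] Y. Chen, S. Pan, A. Qi, Explicit KL exponents for PLQ functions on the sphere, arXiv:2611.32392.

[7] D. D'Acunto, V. Grandjean, On gradient at infinity of semialgebraic functions, Annales Polonici Mathematici, 87 (2005), 39–49.

[8] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.

[9] B. Gao, X. Liu, X. Chen, Y. Yuan, On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem, arXiv:1611.08781.

[10] S. Hayashi, T. Yamaguchi, N. Yamashita, M. Fukushima, A matrix splitting method for symmetric affine second-order cone complementarity problems, manuscript, Kyoto University, June 30, 2003.

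[11] A.N. Iusem, On the convergence of iterative methods for symmetric linear complementarity problems, Mathematical Programming, 59 (1993), 33–48.

[12] R. Jiang, X. Li, Hölderian error bounds and Kurdyka-Łojasiewicz inequality for the trust region subproblem, arXiv:1911.11955.

[13] Z.-Q. Luo, P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM Journal on Optimization, 2 (1992), 43–54.

[14] I. Pólik, T. Terlaky, A survey of the S-lemma, SIAM Review, 49 (2007), 371–418.

[15] L.-H. Zhang, W.H. Yang, An efficient matrix splitting method for the second-order cone complementarity problem, SIAM Journal on Optimization, 24 (2014), 1178–1205.

[16] Sharp gradient exponents for equality-constrained generalized trust-region subproblems, preprint, arXiv:2612.36926.
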